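\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\sH}{\mathsf H}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Quantization-Aware Training in Narrow Basins:\\ Sharp Thresholds and Recovery Below the Grid Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rounding a trained model can move it out of a low-loss basin. Li, Ma and Cui proved that quantization-aware training (QAT) with the straight-through estimator brings it back, provided the basin is wide enough. On a grid of spacing $\Delta$ in $\R^d$, their theorem needs a width of at least $\Delta\sqrt d$. We first weaken their condition to one that is optimal for worst-case checkpoints. We then show that typical checkpoints need far less. If the gradients lie close enough to an $n$-dimensional subspace and the basin is mildly curved, a width of order $\Delta\sqrt{n\log d}$ suffices. If the sharp directions are also spread evenly over the coordinates, a width of order $\Delta n^{3/2}\log d/\sqrt d$ suffices. For fixed $n$ this is a gain of a factor $d/\log d$, and it reaches basins much narrower than one grid step, which round-to-nearest misses with high probability. We quantify the cost of gradients that leave the subspace and prove a matching lower bound. For affine rivers with normal gradients, we obtain the sharp constant for almost every checkpoint, and we show that from typical checkpoints all later iterates stay near the basin.
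\end{abstract}

\section{Introduction}

Large models are usually stored and served with low-bit weights. The cheapest way to obtain such weights is post-training quantization (PTQ), which rounds a full-precision checkpoint, possibly with the help of calibration data \cite{gptq}. On coarse grids this can raise the loss sharply.

Quantization-aware training (QAT) often repairs the damage. With the straight-through estimator (STE) \cite{bengio,bc} and a quantizer $Q$, it starts from the checkpoint $w_0$ and runs
\begin{equation}\label{eq:ste}
 q_k=Q(w_k),\qquad g_k=\nabla f(q_k),\qquad w_{k+1}=w_k-\eta g_k .
\end{equation}
The deployed model is $q_k$. Li, Ma and Cui \cite{lmc} explain the repair through a landscape in which a low-loss manifold, the \emph{river}, is surrounded by a flat \emph{basin} of radius $R$ and then by steep walls. They show that $q_k$ enters the basin in finite time if $R$ exceeds a multiple of the worst-case rounding error $\rho$.

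For round-to-nearest with spacing $\Delta$, this error is $\rho=\Delta\sqrt d/2$, so the requirement grows with the model. It also forces every checkpoint on the river to round into the basin, so that PTQ can fail only for checkpoints away from the center. What is the true threshold? Does it have to grow with $d$? Can QAT succeed in a basin so narrow that rounding fails even from its center?

The answers depend on how many weights cross their rounding thresholds together. The STE can jump back and forth over a basin when many weights flip in the same step. A worst-case checkpoint makes all $d$ of them do so. From a typical checkpoint, gradients confined to a few directions can synchronize only a few weights. Our contributions are the following.
\begin{itemize}
\item Under the assumptions of \cite{lmc}, for every quantizer and every checkpoint in the basin, we prove recovery under a weaker width condition (Theorem~\ref{thm:worst}). For affine rivers the condition is optimal, including its constant (Proposition~\ref{prop:worst}).
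\item Our main result, Theorem~\ref{thm:main}, treats round-to-nearest from typical checkpoints in the same landscape. It replaces $d$ by the dimension $n$ of a subspace that approximately contains the gradients. It allows curved rivers, anisotropic basins and a relative gradient component $\tau$ outside the subspace. For an affine river and a PTQ error comparable to the width, the threshold is $\Delta\sqrt n+\tau^2\Delta\sqrt d$, and this is tight up to a factor $O(\sqrt{\log d})$ (Proposition~\ref{prop:typical}).
\item For affine rivers with normal gradients, we remove the logarithm and find the sharp constant (Theorem~\ref{thm:ae}). We also show that QAT reaches, and then stays near, basins that round-to-nearest misses with probability tending to one (Corollary~\ref{cor:sep}).
\end{itemize}

\subsection{Related Work}

\paragraph{Theory of straight-through estimators.}
The closest result is \cite[Theorem~1]{lmc}. We use its landscape model and its idea of tracking a squared distance to the river. Li et al.\ \cite{li17} bound the loss of the averaged latent iterate on convex problems, with a floor proportional to $\Delta\sqrt d$ in general. Jeong, Xin and Yin \cite{jxy} treat a planted binary model, and Zhang, Yin and Wang \cite{zyw} an infinite-width limit. Xu, Li, Ma and Cui \cite{xu} model the position of a weight in its cell as uniform, and support this empirically at three or more bits. They bound the expected loss after one step, assuming that the crossing probabilities at that step follow the uniform model. They also analyze a different, randomized algorithm, whose error floor is a sum over all coordinates. We use uniformity only at time zero and then control the whole deterministic trajectory \eqref{eq:ste}. The potential in our Theorem~\ref{thm:ae} comes from the known reading of the STE as dual averaging or mirror descent \cite{bai,dockhorn,ajanthan}.

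\paragraph{Rounding with few constraints.}
A point of a cube can be moved, keeping $n$ linear forms fixed, until at most $n$ coordinates are fractional. This is classical in discrepancy theory \cite{bf}. It underlies DiscQuant \cite{disc} and the rounding scheme of \cite{sao}. Ma and Xiao \cite{mx} prove a related property for critical points of regularized losses, and Lybrand and Saab \cite{ls} show that a greedy quantizer benefits from over-parameterization. It is therefore known that narrow basins contain grid points and that dedicated algorithms find them. We show that the unmodified STE finds them too. Our Lemma~\ref{lem:round} is in the spirit of the uniform estimates for dithered quantizers used in compressed sensing \cite{xj}.

\paragraph{Loss landscapes.}
The river-valley picture is due to Wen et al.\ \cite{wen}. Evidence that neural-network gradients concentrate in few directions appears in \cite{gurari,disc}.

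\section{River-valley-basin Landscape}

We recall the model of \cite{lmc}. The river $\cM\subset\R^d$ is a $C^2$ submanifold without boundary and of positive codimension, with tangent and normal spaces $T_\cM(\pi)$ and $N_\cM(\pi)$. On $U=\{w:\dist(w,\cM)<R_U\}$, the nearest-point map $P_\cM$ is well defined and $L_P$-Lipschitz, and its Jacobian is $\kappa_\cM$-Lipschitz. Put $\xi(w)=w-P_\cM(w)$. We use the following standard facts: $\xi$ is the gradient of $\frac12\dist(\cdot,\cM)^2$; the vector $\xi(w)$ is normal and the range of $\nabla P_\cM(w)$ is tangent at $P_\cM(w)$; and for $\pi\in\cM$, the matrix $\nabla P_\cM(\pi)$ is the orthogonal projector onto $T_\cM(\pi)$.

A positive definite matrix $\sH$ maps every normal space into itself. Its largest and smallest eigenvalues are $\lambda_1$ and $\lambda_d$, and we write $\chi=\lambda_1/\lambda_d$ and $\|x\|_\sH^2=\ip{x}{\sH x}$. The basin is $\cT=\{w\in U:\|\xi(w)\|_\sH\le R\}$.

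\begin{assumption}[Landscape of \cite{lmc}]\label{ass}
The loss $f$ is $L$-smooth on $U$, with $\|\nabla f\|\le G$ there, and:
\begin{itemize}
\item \textbf{(Basin)} $|f(w)-f(P_\cM(w))|\le\epsilon_{\rm flat}$ on $\cT$.
\item \textbf{(River)} $\nabla f(\pi)\in T_\cM(\pi)$ on $\cM$.
\item \textbf{(Wall)} $\ip{\nabla f(w)}{\nu(w)}\ge c_\perp>0$ on $U\setminus\cT$, where $\nu(w)=\sH\xi(w)/\|\sH\xi(w)\|$.
\end{itemize}
\end{assumption}

This assumption is in force throughout. We fix a \emph{wall angle}, meaning any $\theta\in[0,\pi/2)$ with
\[
 \ip{\nabla f(w)}{\nu(w)}\ge\cos\theta\,\|\nabla f(w)\|\qquad\text{on }U\setminus\cT .
\]
This is no extra hypothesis, because $\theta=\arccos(c_\perp/G)$ always qualifies. Often a much smaller angle does.

\begin{example}[Over-parameterized least squares]\label{ex}
Let $f(w)=\frac12\|Xw-y\|^2$, where $X\in\R^{n\times d}$ has rank $n$ and least singular value $\sigma$. Take $\cM=\{w:Xw=y\}$, and let $\sH$ equal $X^\top X$ on the row space of $X$ and $\sigma^2I$ on its kernel. Then $f=\frac12\|\xi\|_\sH^2$ and $\nabla f=\sH\xi$. Assumption~\ref{ass} holds for every $R$ and every finite $R_U$, with $\epsilon_{\rm flat}=R^2/2$, $c_\perp=\sigma R$, $G=\lambda_1R_U$ and $\theta=0$.
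\end{example}

\section{Quantization in Narrow Basins}\label{sec:results}

By \emph{round-to-nearest} we mean coordinatewise rounding to $\Delta\Z^d$ or to a translate of it, with ties rounded up. In that case $\rho=\Delta\sqrt d/2$. The \emph{cell} of a grid point $q$ is $Q^{-1}(q)$. A \emph{random grid} is the translate of $\Delta\Z^d$ by a uniform vector in $[0,\Delta)^d$. For the iteration \eqref{eq:ste}, define the entry time and the path length
\[
 T=\inf\{k\ge0:q_k\in\cT\},\qquad \cL=\eta\sum_{k<T}\|g_k\| .
\]
We write $P_N$ for the orthogonal projector onto a subspace $N$. All proofs are in the appendices.

\subsection{Failure of Round-to-nearest PTQ}

Rounding rarely lands in a basin much narrower than one grid step, however good the checkpoint is.

\begin{proposition}[PTQ failure]\label{prop:ptq}
Let $\cM$ be affine of codimension $n$, fix $w\in\R^d$, and round to nearest on a random grid. Then $\mathbb E\|\xi(Q(w))\|^2=\|\xi(w)\|^2+n\Delta^2/12$, and $\mathbb P(\|\xi(Q(w))\|\le s)\le2\sqrt2\,s/\Delta$ for all $s>0$.
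\end{proposition}

\subsection{QAT Recovers from Every Checkpoint above a Sharp Threshold}

Theorem~1 of \cite{lmc} assumes $w_0\in\cT$, a rounding error at most $\rho$, $R<\sqrt{\lambda_d}(R_U-\rho)$, and
\begin{equation}\label{eq:old}
 R>(1+L_P)\,\rho\sqrt{\lambda_1\chi}\,\frac{G}{c_\perp},\qquad
 \eta G\le\min\Big\{\frac{c_\perp\sqrt{\lambda_d}R}{\lambda_1(1+L_P)G}-\rho,\ \rho\Big\}.
\end{equation}
Our first result weakens \eqref{eq:old} and keeps the other hypotheses.

\begin{theorem}[Recovery from every checkpoint]\label{thm:worst}
Let $\|Q(w)-w\|\le\rho$ on $U$, $w_0\in\cT$ and $R<\sqrt{\lambda_d}(R_U-\rho)$. Put $\Lambda=\max\{1,L_P-1\}$ and suppose
\[
 R>R_*:=\Lambda\rho\sqrt{\lambda_1(1+\chi\tan^2\theta)} .
\]
Let $m=\Lambda\rho(R/R_*-1)$. If $\eta G\le\min\{m,\rho\}$, then $\eta c_\perp T\le\cL\le\|\xi(w_0)\|_\sH^2/(\lambda_dm)$.
\end{theorem}

Taking $\cos\theta=c_\perp/G$ and using $1+\chi\tan^2\theta\le\chi/\cos^2\theta$ shows that \eqref{eq:old} implies these conditions. In that smaller range, the time bound of \cite{lmc} also applies and may be the better of the two. When $\theta=0$, both $\sqrt\chi$ and $G/c_\perp$ disappear from the width condition.

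\begin{proposition}[The threshold $R_*$ is exact]\label{prop:worst}
Let $Q$ be round-to-nearest and $d\ge3$. For all $\lambda_1\ge\lambda_d>0$, $\theta\in[0,\pi/2)$ and $0<R<\rho\sqrt{\lambda_1(1+\chi\tan^2\theta)}$, there are an affine river of codimension two, a loss and a point $w_0\in\cT$ with the following properties. The gradient is everywhere normal, Assumption~\ref{ass} holds with wall angle $\theta$ for every large finite $R_U$, and $T=\infty$ for every $\eta<1/\lambda_1$.
\end{proposition}

\subsection{QAT Recovers Much Narrower Basins from Typical Checkpoints}

By Proposition~\ref{prop:worst}, a result for all checkpoints must pay $\sqrt d$, even when there are only two sharp directions. We now discard a small set of checkpoints. From here on, $Q$ is round-to-nearest.

Fix the PTQ point $q_0\in U$. Let $N=N_\cM(P_\cM(q_0))$, and let $\mu=\max_i\|P_Ne_i\|\in[d^{-1/2},1]$ be its coherence. Choose any subspace $S\supseteq N$ and let $n=\dim S$. Write $\nabla_Tf(w)$ for the projection of $\nabla f(w)$ onto $T_\cM(P_\cM(w))$, and let $\tau$ satisfy
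\[
 \dist(\nabla_Tf(w),S)\le\tau\|\nabla f(w)\|\qquad\text{on }U\setminus\cT .
\]
The choice $S=N$, $\tau=\sin\theta$ is always available. A larger $S$ can absorb a large gradient along the river.

\begin{theorem}[Recovery from typical checkpoints]\label{thm:main}
Put $\alpha=\cos\theta/\sqrt\chi$ and $\bar R=R/\sqrt{\lambda_1}$. There is a constant $C\ge1$, depending only on $\alpha$, with the following property. Let $\max\{\|\xi(q_0)\|,\bar R\}\le D\le2\rho$, $\delta\in(0,1)$ and $\ell=n\log(3d)+\log(1/\delta)$. Suppose $R_U\ge C\sqrt{\rho D}$, $\eta G\le\alpha\bar R/16$, and
\begin{equation}\label{eq:main}
 \bar R\ \ge\ C\Big[\Delta\min\{\sqrt\ell,\mu\ell\}+(\tau^2\rho D^2)^{1/3}+(\kappa_\cM\rho)^{2/3}D\Big].
\end{equation}
Then the following hold for all $w_0$ in the cell of $q_0$, except for a fraction at most $\delta$ of its volume.
\begin{enumerate}
\item[(a)] $\eta c_\perp T\le\cL\le6\|\xi(q_0)\|/\alpha$.
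\item[(b)] If $\cM$ is affine and $\nabla f\in N$ on $U$, then $\|\xi(q_k)\|_\sH\le\frac32R$ for every $k\ge T$.
\end{enumerate}
\end{theorem}

The checkpoint need not lie in the basin. An admissible $D$ exists whenever the cell meets $\cT$ and $R\le\sqrt{\lambda_d}\rho$.

To read \eqref{eq:main}, treat $\alpha$ and $\delta$ as constants. Suppose first that $D=O(\bar R)$ and that $\kappa_\cM\rho$ is a sufficiently small constant. Then the condition becomes
\begin{equation}\label{eq:simple}
 \bar R\gtrsim\Delta\sqrt{n\log d}+\tau^2\Delta\sqrt d .
\end{equation}
Suppose next that $\tau=\kappa_\cM=0$ and $\mu=O(\sqrt{n/d})$. Then $\bar R\gtrsim\Delta n^{3/2}\log d/\sqrt d$ suffices, whatever the value of $D$. In comparison, \eqref{eq:old} forces $\bar R>\Delta\sqrt d$ for every river of positive dimension. The next result shows that both terms of \eqref{eq:simple} are needed, apart from the logarithm.

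\begin{proposition}[Lower bounds for typical checkpoints]\label{prop:typical}
Let $\sH=I$ and let the grid be $\Delta\Z^d$.
\begin{enumerate}
\item[(a)] The basin contains no grid point if $\cM=\{w_1=\dots=w_n=\Delta/2\}$ and $R<\Delta\sqrt n/2$, or if $\cM=\{\sum_iw_i=\Delta/2\}$ and $R<\Delta/(2\sqrt d)$.
\item[(b)] Let $\Delta=1$, let $1\le p\le d/256$ be an integer, and put $\tau=8\sqrt{p/d}$. There are a landscape with an affine river and $U=\R^d$, and a grid point $q_0$, such that
\[
 n=1,\quad \mu=d^{-1/2},\quad \sin\theta=\tau,\quad R=\tau^2\rho/32,\quad \|\xi(q_0)\|=3R ,
\]
and, for each $\eta\le p/(12d)$, we have $T=\infty$ on all but a fraction $32e^{-p/72}$ of the cell of $q_0$.
\end{enumerate}
\end{proposition}

For an affine river with normal gradients, the values in part (a) are exactly right. Let the normal space $N$ have dimension $n$, and define
\[
 \rho_N=\frac\Delta2\max\Big\{\sum_{i\in I}|v_i|:\ v\in N,\ \|v\|=1,\ |I|=n\Big\},\qquad
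 \gamma=\inf_{w\in U\setminus\cT}\frac{\ip{\nabla f(w)}{\xi(w)}}{\|\nabla f(w)\|}.
\]
Note that $\rho_N\le\frac\Delta2\min\{\sqrt n,\mu n\}$.

\begin{theorem}[Recovery from almost every checkpoint]\label{thm:ae}
Let $\cM$ be affine, $\nabla f\in N$ on $U\setminus\cT$, and $\gamma>\rho_N$. For Lebesgue-almost every $w_0$ with $\|\xi(w_0)\|+2\rho<R_U$, there is $\eta_0>0$ such that every $\eta\le\eta_0$ gives
\[
 \eta c_\perp T\le\cL\le\frac{\|\xi(w_0)\|^2+\rho^2}{\gamma-\rho_N}.
\]
\end{theorem}

We have $\gamma\ge R/\sqrt{\lambda_1}$ when $\theta=0$, and $\gamma\ge R\cos\theta$ when $\sH=I$. In both cases the threshold of Theorem~\ref{thm:worst} holds with $\rho_N$ in place of $\rho$. For the two rivers of Proposition~\ref{prop:typical}(a) and $f=\frac12\|\xi\|^2$, the STE thus succeeds for every $R>\rho_N$, and no algorithm succeeds for $R<\rho_N$. In Example~\ref{ex} with orthonormal rows, the STE reaches any loss above $\Delta^2\min\{n,\mu^2n^2\}/8$. Condition \eqref{eq:old} can certify only losses above $\Delta^2d/2$.

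We close with two consequences, one for the recovered loss and one for the comparison with PTQ.

\begin{corollary}[Loss of the recovered point]\label{cor:loss}
Let $w_0\in\cT$, $T<\infty$ and $\|\nabla f\|\le\epsilon$ on $\cM$. Assume either the conditions of Theorem~\ref{thm:worst} or $R_U>R/\sqrt{\lambda_d}+\cL+\rho$. Then
$f(q_T)\le f(w_0)+2\epsilon_{\rm flat}+\epsilon L_P(\cL+\rho)$.
\end{corollary}

\begin{corollary}[QAT succeeds where rounding fails]\label{cor:sep}
Let $\cM$ be affine of codimension $n$, $\sH=I$, and $\nabla f\in N$ on $U$. With $\alpha,C,\ell$ as in Theorem~\ref{thm:main}, suppose $C\Delta\mu\ell\le R\le\rho$, $R_U\ge2C\rho$ and $\eta G\le\alpha R/16$. Fix any $w_0\in\cT$ and use a random grid. With probability at least $1-\delta$,
\[
 T\le\frac{12\rho}{\alpha\eta c_\perp}\qquad\text{and}\qquad\dist(q_k,\cM)\le\tfrac32R\quad\text{for all }k\ge T .
\]
For any $w$ chosen independently of the grid, $\dist(Q(w),\cM)\le\frac32R$ has probability at most $3\sqrt2R/\Delta$.
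\end{corollary}

For fixed $n,\alpha,\delta$ and $\mu=O(d^{-1/2})$, the smallest admissible $R$ makes the last probability $O(\log d/\sqrt d)$. The point $w$ may be the result of any amount of further full-precision training.

\section{Discussion}

From a typical checkpoint, the width that QAT needs is set by the number of gradient directions, their coherence, the gradient component outside them, and the curvature. This suggests three predictions. Adding parameters at a fixed number of sharp directions should help QAT, while the normal error of rounding stays at order $\Delta\sqrt n$. Rotations that lower the coherence should help QAT as well. Failures of QAT should come with many weights flipping in the same step.

\textbf{Limitations.}
The paper is theoretical, and we have not tested these predictions. Theorems~\ref{thm:main} and~\ref{thm:ae} use exact gradients and a uniform grid without clipping. They improve the order of the threshold only when $n\ll d$ and $\tau$ is small, which Proposition~\ref{prop:typical} shows to be unavoidable. We do not know whether the curvature term in \eqref{eq:main}, or the dependence on $D$ when $D\gg\bar R$, is optimal. Corollary~\ref{cor:sep} separates QAT from round-to-nearest, but not from data-aware PTQ such as \cite{gptq,disc}.

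\appendix

\section{Failure Examples}

\subsection{Proof of Proposition~\ref{prop:ptq}}

The error $e=Q(w)-w$ is uniform on a centered cube of side $\Delta$, and $\xi(Q(w))=\xi(w)+P_Ne$. This gives the second moment. Ball's theorem \cite{ball} states that every hyperplane section of a unit cube has volume at most $\sqrt2$. Hence, for a unit vector $v\in N$, the density of $\ip ve$ is at most $\sqrt2/\Delta$. The event $\|\xi(Q(w))\|\le s$ confines $\ip ve$ to an interval of length $2s$. \qed

\subsection{Proof of Proposition~\ref{prop:worst}}

This proof and the next use the bump function
\[
 \beta_v(x)=\ip vx\big(\max\{1-\|x\|^2/\varrho^2,0\}\big)^2 .
\]
It has a Lipschitz gradient, vanishes for $\|x\|\ge\varrho$, and satisfies $\nabla\beta_v(0)=v$. For $t=\|x\|^2/\varrho^2\le1$, its gradient is the image of $v$ under a symmetric matrix with eigenvalues $(1-t)^2$ and $(1-t)(1-5t)$. Hence $\|\nabla\beta_v\|\le\|v\|$ everywhere. Recall also that adding a vector of norm at most $\sin\theta\,\|g\|$ to $g$ turns $g$ by an angle at most $\theta$.

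We may take the grid to be $\Delta\Z^d$. By the bound on $R$, there is an angle $\vartheta$, either zero or in $(0,\theta)$, with
\[
 \lambda_1\rho^2\chi\tan^2\vartheta<R^2<\lambda_1\rho^2(1+\chi\tan^2\vartheta).
\]
Let $e=\one/\sqrt d$, let $e'\perp e$ be a unit vector, and put $N=\operatorname{span}(e,e')$. Let $\sH$ equal $\lambda_1$ on $e$ and $\lambda_d$ on $e^\perp$. Set
\[
 w_0=\rho e=\tfrac\Delta2\one,\qquad q_\pm=w_0\pm\rho e,\qquad \cM=w_0-\chi\rho\tan\vartheta\,e'+N^\perp .
\]
The two bounds on $R^2$ above are $\|\xi(w_0)\|_\sH^2$ and $\|\xi(q_\pm)\|_\sH^2$. So $w_0\in\cT$, while the grid points $q_\pm$ lie outside $\cT$. Moreover $\sH\xi(q_\pm)=\lambda_1\rho(\pm e+\tan\vartheta\,e')$. With $v=-\lambda_1\rho\tan\vartheta\,e'$, define
\[
 f(w)=\tfrac12\|\xi(w)\|_\sH^2+\beta_v\big(\xi(w)-\xi(q_+)\big)+\beta_v\big(\xi(w)-\xi(q_-)\big).
\]
We have $\|v\|=\sin\vartheta\,\|\sH\xi(q_\pm)\|$. So for small $\varrho$ the two bumps have disjoint supports outside $\cT$, on which $\|v\|\le\sin\theta\,\|\sH\xi(w)\|$. Assumption~\ref{ass} therefore holds with wall angle $\theta$ and $c_\perp=(1-\sin\theta)\sqrt{\lambda_d}R$. Also $\nabla f\in N$ and $\nabla f(q_\pm)=\pm\lambda_1\rho e$.

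Suppose $w_k=w_0+te$ with $|t|<\rho$. If $t\ge0$, then $q_k=q_+$ and $t$ decreases by $\eta\lambda_1\rho<\rho$. If $t<0$, then $q_k=q_-$ and $t$ increases by the same amount. By induction, $q_k\in\{q_+,q_-\}$ for all $k$. \qed

\subsection{Proof of Proposition~\ref{prop:typical}}

In part (a), the distances from the two rivers to the grid are $\Delta\sqrt n/2$ and $\Delta/(2\sqrt d)$. We prove part (b).

\smallskip\noindent\textbf{The landscape.}
Put $s(w)=d-\sum_iw_i$, $\cM=\{s=3p\}$, $q_0=\one$ and $R=p/\sqrt d=\tau^2\rho/32$. Then $\cT=\{2p\le s\le4p\}$ and $\|\xi(q_0)\|=3R$. Let $\varphi$ equal $1$ on $(-\infty,p-1]$, $8$ on $[p,2p]$ and $-8$ on $[4p,\infty)$, interpolated linearly in between. Let $f_0$ be a function of $s$ with $\nabla f_0(w)=\varphi(s(w))\one$.

For each $I\subset\{1,\dots,d\}$ with $|I|<p$, add to $f_0$ a bump with $v=-8\one_I$, centered at $\one-\one_I$. Take $\varrho<1/2$ so small that the bumps miss $\cT$, and call the result $f$. Outside $\cT$, the vector $\nabla f_0$ points along $\nu$ and has norm at least $\sqrt d$. The bumps add at most $8\sqrt p=\tau\sqrt d$ to it. So Assumption~\ref{ass} holds with $\sin\theta=\tau\le\frac12$.

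\smallskip\noindent\textbf{The dynamics.}
Let $w_0$ be uniform in the cell of $q_0$ and follow $u_i=w_{k,i}-\frac12$. Initially these numbers are independent and uniform on $[0,1)$. While fewer than $p$ of them are negative, each evolves by the rule
\[
 u\mapsto u-\eta\quad(u\ge0),\qquad u\mapsto u+7\eta\quad(u<0).
\]
Consider this rule run forever. Coordinate $i$ first becomes negative at a time $k_i$, and $\mathbb P(k_i=k)=\eta$ for $1\le k\le1/\eta$. From then on it stays in $[-\eta,7\eta)$ and is negative exactly at the times congruent to $k_i$ modulo $8$. So the number $n_k$ of negative coordinates satisfies $n_{k+8}\ge n_k$. For $k\le1/\eta$ it is binomial with mean $d\eta\lceil k/8\rceil$.

Since $d\eta\le p/12$, there are multiples $k'<k''\le1/\eta$ of $8$ with $d\eta k'/8\in[\frac23p,\frac34p]$ and $d\eta k''/8\in[\frac43p,\frac32p]$. By Chernoff's bound, a binomial variable of mean $M$ deviates from it by $M/4$ or more with probability at most $2e^{-M/48}$. Thus, with probability at least $1-32e^{-p/72}$,
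\[
 p/2<n_k<p\quad(k'-8<k\le k'),\qquad p<n_k<2p\quad(k''-8<k\le k'').
\]
On this event, let $k$ be the first time with $n_k\ge p$. Monotonicity along residue classes gives $k'<k\le k''$ and $n_k<2p$. The STE follows the rule up to time $k$, with $s(q_j)=n_j$, so it has not entered $\cT$.

The number of coordinates with $k_i\le k'$ is $n_{k'-7}+\dots+n_{k'}>4p$. At time $k$ they all lie in $[-\eta,7\eta)$, and $g_k=8\cdot\one$. They all become negative, so $s(q_{k+1})>4p$. Then $q_{k+1}\notin\cT$, $g_{k+1}=-8\cdot\one$ and $w_{k+2}=w_k$. Hence $T=\infty$. \qed

\section{Proofs of the Recovery Results in Section~\ref{sec:results}}

\subsection{Proof of Theorem~\ref{thm:worst}}

We measure the distance to the river in a metric adapted to the wall angle. Put $c=\cos\theta$, $s=\sin\theta$, and
\[
 K=c^2+\chi s^2,\qquad B=\lambda_1\sH^{-1},\qquad A=(c^2I+s^2B)^{-1}.
\]

\begin{lemma}\label{lem:cone}
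We have $I\preceq KA\preceq\sH/\lambda_d$. If nonzero vectors $z,g$ satisfy $\ip{g}{\sH z}\ge c\|g\|\|\sH z\|$, then
\[
 \ip{z}{Ag}\ge\frac{\|z\|_\sH\|Ag\|}{\sqrt{\lambda_1(1+\chi\tan^2\theta)}} .
\]
\end{lemma}

\begin{proof}
Let $b\in[1,\chi]$ be an eigenvalue of $B$ and put $p=c^2+s^2b\in[1,K]$. Then $\chi p-Kb=c^2(\chi-b)\ge0$. So $1\le K/p\le\chi/b$, which is the first claim. Comparing coefficients shows that, for all real $x,v$,
\begin{multline*}
 2Kbxv-c(bx^2+Kv^2)-\chi\big[2pxv-c(x^2+p^2v^2)\big]\\
 =c(\chi-b)(x-cv)^2+c\big[\chi(p^2-1)+c^2(b-1)\big]v^2\ \ge\ 0 .
\end{multline*}
Normalize $\|g\|=\|\sH z\|=1$. In an orthonormal eigenbasis of $B$, let $x$ and $v$ be corresponding coordinates of $\sH z$ and $Ag$, so that $pv$ is the coordinate of $g$. Sum over the coordinates. The bracket on the left sums to $2\ip{\sH z}{g}-2c\ge0$. Therefore
\[
 2K\lambda_1\ip z{Ag}\ge c\big(\lambda_1\|z\|_\sH^2+K\|Ag\|^2\big)\ge2c\sqrt{\lambda_1K}\,\|z\|_\sH\|Ag\| .
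\]
The claim follows because $K/c^2=1+\chi\tan^2\theta$.
\end{proof}

\noindent\textbf{Step 1: The potential.}
On $U$, the map $P_\cM$ is the gradient of the convex function
\[
 \tfrac12\|w\|^2-\tfrac12\dist(w,\cM)^2=\sup_{\pi\in\cM}\big(\ip\pi w-\tfrac12\|\pi\|^2\big).
\]
So $\nabla P_\cM$ is symmetric with spectrum in $[0,L_P]$, and $\|\nabla\xi\|_{\rm op}\le\Lambda$.

Let $\Psi=\frac12\ip{\xi}{A\xi}$. Since $A$ is a polynomial in $\sH$, the vector $A\xi$ is normal. Hence $\nabla\Psi=(I-\nabla P_\cM)^\top A\xi=A\xi$. The Hessian $A-A\nabla P_\cM$ is symmetric, so the positive semidefinite matrices $A$ and $\nabla P_\cM$ commute. It follows that $\nabla^2\Psi\preceq A$.

\smallskip\noindent\textbf{Step 2: Descent.}
Suppose $k<T$, $w_k\in U$ and $\Psi(w_k)\le\Psi(w_0)$. By Lemma~\ref{lem:cone},
\[
 \|\xi(w_k)\|^2\le2K\Psi(w_0)\le\|\xi(w_0)\|_\sH^2/\lambda_d\le R^2/\lambda_d .
\]
So the closed ball of radius $\rho$ about $w_k$ lies in $U$. It contains $q_k$ and $w_{k+1}$. In particular $q_k\in U\setminus\cT$ and $\|\xi(q_k)-\xi(w_k)\|\le\Lambda\rho$. Lemma~\ref{lem:cone} with $z=\xi(q_k)$ gives $\ip{\xi(w_k)}{Ag_k}\ge m\|Ag_k\|$. Thus
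\[
 \Psi(w_{k+1})\le\Psi(w_k)-\eta m\|Ag_k\|+\tfrac12\eta^2G\|Ag_k\|\le\Psi(w_k)-\frac{m}{2K}\,\eta\|g_k\| .
\]
By induction this holds for all $k<T$. Summing gives $\cL\le2K\Psi(w_0)/m\le\|\xi(w_0)\|_\sH^2/(\lambda_dm)$. Finally, $\|g_k\|\ge c_\perp$ for $k<T$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The next lemma says that near $w_0+S$, and after projection onto $N$, rounding acts almost like a translation. The estimate is uniform, so it applies to iterates that depend on $w_0$.

\begin{lemma}\label{lem:round}
Let $w_0$ be uniform in the cell of $q_0$. Let $0<r\le\Gamma$ and $0<\varepsilon\le1$. Put
\begin{gather*}
 Z=\{x:\|x\|\le\Gamma,\ \dist(x,S)\le r\},\qquad t=n\log(3\Gamma/r)+\log(1/\delta),\\
 \omega=(\rho r^2)^{1/3},\qquad b_0=40\big(\Delta\min\{\sqrt t,\mu t/\varepsilon\}+\omega+r\big).
\end{gather*}
With probability at least $1-\delta$, all $x,x'\in Z$ satisfy
\begin{align}
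 \big\|P_N\big(Q(w_0+x)-Q(w_0+x')-(x-x')\big)\big\|&\le\varepsilon\|x-x'\|+b_0,\label{eq:inc}\\
 \|Q(w_0+x)-q_0\|_1&\le\sqrt d\,(3\Gamma+b_0).\label{eq:l1}
\end{align}
\end{lemma}

\begin{proof}
We may take the grid to be $\Delta\Z^d$, and we write $Q$ also for scalar rounding. Put $b_1=10\Delta\min\{\sqrt t,\mu t/\varepsilon\}+19\omega+4r$.

\smallskip\noindent\textbf{Step 1: One direction and one pair of centers.}
Fix $a,a'\in\R^d$ and a unit vector $v$ with $\|v\|_\infty\le\mu$. We claim that, with probability at least $1-e^{-5t}$, all $p,p'$ of norm at most $2r$ satisfy
\begin{equation}\label{eq:claim}
 \ip{v}{Q(w_0+a+p)-Q(w_0+a'+p')-(a-a')}\le\tfrac\varepsilon2\|a-a'\|+b_1 .
\end{equation}
Let $h=\omega d^{-1/4}$, $h_i=h\sqrt{|v_i|}$ and $\sigma_i=\operatorname{sgn}v_i$. H\"older's inequality gives $\sum_i|v_i|h_i\le hd^{1/4}=\omega$, and we have $\Delta r^2/h^2=2\omega$. For every real $u$,
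\[
 v_iQ(u+p_i)\le v_iQ(u+\sigma_ih_i)+|v_i||p_i|+\Delta p_i^2/h^2 .
\]
Indeed, if $\sigma_ip_i\le h_i$ this follows from monotonicity of $Q$. Otherwise the two rounded values differ by at most $|p_i|+\Delta$, and $|v_i|\le p_i^2/h^2$. Apply this inequality to $(v,p)$ and to $(-v,p')$, and set
\[
 Y_i=Q(w_{0,i}+a_i+\sigma_ih_i)-Q(w_{0,i}+a_i'-\sigma_ih_i),\qquad m_i=a_i-a_i'+2\sigma_ih_i .
\]
The left side of \eqref{eq:claim} is then at most $X+2\omega+4r+16\omega$, where $X=\sum_iv_i(Y_i-m_i)$ does not depend on $p$ or $p'$.

The $Y_i$ are independent. The function $Q(u)-u$ is $\Delta$-periodic with mean zero, so $\mathbb EY_i=m_i$. Since $Y_i\in\Delta\Z$ and $|Y_i-m_i|<\Delta$, the variable $Y_i$ takes at most two adjacent values in $\Delta\Z$, and $\operatorname{Var}Y_i\le\Delta\dist(m_i,\Delta\Z)\le\Delta|m_i|$. Hence
\[
 \operatorname{Var}X\le\Delta\mu\sum_i|v_i||m_i|\le\Delta\mu\big(\|a-a'\|+2\omega\big).
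\]
By the inequalities of Hoeffding and Bernstein, respectively, each of the bounds
\[
 X\le\Delta\sqrt{5t/2},\qquad
 X\le\sqrt{10t\operatorname{Var}X}+\tfrac{10}3\Delta\mu t\le\tfrac\varepsilon2\|a-a'\|+\omega+10\Delta\mu t/\varepsilon
\]
holds with probability at least $1-e^{-5t}$. Using the one that corresponds to the minimum in $b_1$ proves \eqref{eq:claim}.

\smallskip\noindent\textbf{Step 2: Union bound.}
Take an $r$-net $\mathcal A$ of the ball of radius $\Gamma$ in $S$, of size at most $(3\Gamma/r)^n$. Take a $\frac12$-net $\mathcal V$ of the unit sphere of $N$, of size at most $5^n$. Apply Step~1 to all triples in $\mathcal V\times\mathcal A\times\mathcal A$. Apply it also to the triples $(\one/\sqrt d,|a|,-|a|)$ for $a\in\mathcal A$, where $|a|$ is taken coordinatewise. There are at most $(3\Gamma/r)^{5n}$ triples, so all these estimates hold together with probability at least $1-\delta$.

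Write $x=a+p$ and $x'=a'+p'$ with $a,a'\in\mathcal A$ and $\|p\|,\|p'\|\le2r$. For $v\in\mathcal V$, \eqref{eq:claim} gives
\[
 \ip v{Q(w_0+x)-Q(w_0+x')-(x-x')}\le\tfrac\varepsilon2\|x-x'\|+b_1+6r .
\]
Since $\|P_Ny\|\le2\max_{v\in\mathcal V}\ip vy$ and $2b_1+12r\le b_0$, we obtain \eqref{eq:inc}. Finally, coordinatewise,
\[
 |Q(w_0+x)-q_0|\le Q(w_0+|a|+|p|)-Q(w_0-|a|-|p|).
\]
So the remaining triples give $\|Q(w_0+x)-q_0\|_1\le\sqrt d\,(2\Gamma+\varepsilon\Gamma+b_1)$, which implies \eqref{eq:l1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale $\sH$ and $R$ so that $\lambda_1=1$. Then $\bar R=R$ and $\alpha\|x\|\le\|x\|_\sH\le\|x\|$. Write $\pi_0=P_\cM(q_0)$, $z_k=\xi(q_k)$, $x_k=w_k-w_0$ and $s_k=\eta\|g_k\|$. The wall angle gives
\begin{equation}\label{eq:wall}
 \ip{\sH z_k}{g_k}\ge\alpha\|z_k\|_\sH\|g_k\|\qquad\text{whenever }q_k\in U\setminus\cT .
\end{equation}

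\noindent\textbf{Step 1: Parameters.}
Set
\begin{gather*}
 \Gamma=6D/\alpha,\qquad\varepsilon=\alpha^2/24,\qquad b=\alpha R/16,\\
 J=D+\Gamma+\sqrt{10\rho\Gamma},\qquad r=\Gamma\min\{1,\ \tau+2\kappa_\cM J+d^{-2}\}.
\end{gather*}
Let $E$ be the bracket in \eqref{eq:main}, and let $\lesssim$ hide factors that depend only on $\alpha$. We have $t\le2\ell$. Since $D\le2\rho$, we also have $J\lesssim\sqrt{\rho D}$ and
\[
 r\lesssim\omega\lesssim(\tau^2\rho D^2)^{1/3}+(\kappa_\cM\rho)^{2/3}D+\rho d^{-4/3}.
\]
The last term is at most $\Delta d^{-1/2}\le\Delta\min\{\sqrt\ell,\mu\ell\}$. Therefore $b_0\lesssim E$. Next, \eqref{eq:main} and $R\le D$ force $\kappa_\cM\rho\le1$, so $\kappa_\cM J^2\lesssim\kappa_\cM\rho D\le E$. For $C$ large enough, it follows that
\[
 J<R_U,\qquad b_0+\tfrac12\kappa_\cM J^2\le b .
\]
Fix $w_0$ in the event of Lemma~\ref{lem:round}. The rest of the proof is deterministic.

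\smallskip\noindent\textbf{Step 2: Linearization.}
Call an index $k$ \emph{regular} if $x_k\in Z$. For such $k$, the vector $q_k-q_0-x_k$ has entries at most $\Delta$ in absolute value. By \eqref{eq:l1} and $b_0\le\Gamma$, its $\ell_1$ norm is at most $5\sqrt d\,\Gamma$. Its squared Euclidean norm is thus at most $10\rho\Gamma$, and so $\|q_k-\pi_0\|\le J$. In particular the segment $[\pi_0,q_k]$ lies in $U$, and $s_k\le\eta G\le b$.

Taylor's formula for $P_\cM$ at $\pi_0$ gives $\|z_k-P_N(q_k-\pi_0)\|\le\frac12\kappa_\cM J^2$. Define $y_k^j=P_N(q_j-\pi_0+w_k-w_j)$. By \eqref{eq:inc},
\begin{equation}\label{eq:track}
 \|z_k-y_k^j\|\le\varepsilon\|w_k-w_j\|+b\qquad\text{for all regular }j,k .
\end{equation}

We also have $\|P_\cM(q_k)-\pi_0\|\le2J$, so the tangent projectors at these two points differ by at most $2\kappa_\cM J$. The normal part of $g_k$ is therefore within $2\kappa_\cM J\|g_k\|$ of $N\subseteq S$. If $q_k\notin\cT$, the tangential part is within $\tau\|g_k\|$ of $S$, and hence $\dist(g_k,S)\le(r/\Gamma)\|g_k\|$. Summing gives the implication
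\begin{equation}\label{eq:boot}
 k<T,\quad 0,\dots,k\text{ regular},\quad s_0+\dots+s_k\le\Gamma\quad\Longrightarrow\quad k+1\text{ is regular}.
\end{equation}

\noindent\textbf{Step 3: One phase.}
Let $j,\dots,k$ be regular and put $a=\|z_j\|_\sH$. Suppose $\|z_i\|_\sH>\max\{R,a/2\}$ for $j\le i\le k$. We claim that
\begin{equation}\label{eq:phase}
 s_j+\dots+s_k\le3a/\alpha,\qquad\text{and}\qquad\|z_{k+1}\|_\sH\le\tfrac54a\ \text{ if $k+1$ is regular}.
\end{equation}
Write $y_i=y_i^j$. Since $b\le\alpha a/16$, \eqref{eq:track} gives $\|y_j\|_\sH\le\frac{17}{16}a$. By induction on $k$, we may assume that $\|w_i-w_j\|\le3a/\alpha$ for $j\le i\le k$. Then \eqref{eq:track} gives $\|z_i-y_i\|\le\frac3{16}\alpha a$. Now $y_{i+1}=y_i-\eta P_Ng_i$ and $\sH y_i\in N$. Using \eqref{eq:wall},
\begin{align*}
 \|y_{i+1}\|_\sH^2&\le\|y_i\|_\sH^2-s_i\big(2\alpha\|z_i\|_\sH-2\|z_i-y_i\|-s_i\big)\\
 &\le\|y_i\|_\sH^2-s_i\,\alpha a\big(1-\tfrac6{16}-\tfrac1{16}\big)\ \le\ \|y_i\|_\sH^2-\tfrac12\alpha a\,s_i .
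\end{align*}
Summing yields $s_j+\dots+s_k\le2(\frac{17}{16})^2a/\alpha\le3a/\alpha$ and $\|y_{k+1}\|_\sH\le\frac{17}{16}a$. If $k+1$ is regular, \eqref{eq:track} adds at most $\frac3{16}a$ to the latter bound. This proves \eqref{eq:phase}.

\smallskip\noindent\textbf{Step 4: Entry.}
Divide the times before $T$ into phases. The first starts at time $0$. A new one starts as soon as $\|z_k\|_\sH$ is at most half its value at the start of the current phase. Suppose $k<T$ and $0,\dots,k$ are regular. Applying \eqref{eq:phase} to each phase up to time $k$ gives
\[
 s_0+\dots+s_k\le\frac3\alpha\|z_0\|_\sH\big(1+\tfrac12+\tfrac14+\cdots\big)\le\frac6\alpha\|z_0\|\le\Gamma .
\]
By \eqref{eq:boot}, $k+1$ is regular. The index $0$ is regular, so the bound holds for all $k<T$. Since $s_k\ge\eta c_\perp$ for these $k$, part (a) follows, and $0,\dots,T$ are regular.

\smallskip\noindent\textbf{Step 5: Persistence.}
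Under the hypotheses of (b), we have $x_k\in N$ and $y_k^j=z_j+w_k-w_j$. Suppose $k\ge T$, the indices $0,\dots,k$ are regular, and $\|z_k\|_\sH\le\frac32R$. This is true for $k=T$. By \eqref{eq:track} with $j=0$,
\[
 (1-\varepsilon)\|x_k\|\le\|z_k\|+\|z_0\|+b\le3D/\alpha .
\]
So $\|x_{k+1}\|\le\|x_k\|+b\le\Gamma$, and $k+1$ is regular.

Let $i\le k$ be the last index with $q_i\in\cT$. By \eqref{eq:track}, $\|z_{i+1}\|_\sH\le R+3b\le\frac{19}{16}R$. If $i=k$, the induction step is complete. Otherwise \eqref{eq:phase} applies with $j=i+1$, because $a/2<R$. It gives $\|z_{k+1}\|_\sH\le\frac54\cdot\frac{19}{16}R<\frac32R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ae}}

We may take the grid to be $\Delta\Z^d$. Call the points of $\Delta(\Z+\frac12)$ thresholds.

\smallskip\noindent\textbf{Step 1: At most $n$ weights are near a threshold.}
Fixing $n+1$ coordinates at given thresholds defines an affine space $F$ of dimension $d-n-1$. The set $F+N$ has dimension less than $d$, and there are countably many such $F$. So for almost every $w_0$, no point of $w_0+N$ has $n+1$ coordinates at thresholds. Fix such a $w_0$ and let
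\[
 W=\{w\in w_0+N:\|\xi(w)\|^2\le\|\xi(w_0)\|^2+\rho^2\}.
\]
Since $W$ is compact, there is $h\in(0,\Delta/2]$ such that every $w\in W$ has at most $n$ coordinates at distance less than $h$ from a threshold.

\smallskip\noindent\textbf{Step 2: A smoothed potential.}
Let $u$ be uniform on $[-h,h]^d$, and define
\[
 Q_h(w)=\mathbb E\,Q(w+u),\qquad V(w)=\tfrac12\|\xi(w)\|^2-\tfrac12\mathbb E\,\dist(w+u,\Delta\Z^d)^2 .
\]
Then $\|\xi\|^2-\rho^2\le2V\le\|\xi\|^2$ and $\nabla V=Q_h-P_\cM$. Each coordinate of $Q_h$ replaces the jumps of $Q$ by linear ramps of width $2h$. So $Q_h$ is $\Delta/(2h)$-Lipschitz. It differs from $Q$ only in coordinates at distance less than $h$ from a threshold, and there by at most $\Delta/2$. By Step~1,
\[
 |\ip g{Q_h(w)-Q(w)}|\le\rho_N\|g\|\qquad\text{for all }w\in W,\ g\in N .
\]

\noindent\textbf{Step 3: Descent.}
Put $m=\gamma-\rho_N$ and $\eta_0=2hm/(\Delta G)$. Suppose $k<T$, $w_k\in w_0+N$ and $V(w_k)\le V(w_0)$. Then $w_k\in W$, so $\|\xi(q_k)\|\le\|\xi(w_0)\|+2\rho<R_U$. Thus $q_k\in U\setminus\cT$, $g_k\in N$ and $w_{k+1}\in w_0+N$. Since $g_k$ is normal, $\ip{g_k}{q_k-P_\cM(w_k)}=\ip{g_k}{\xi(q_k)}\ge\gamma\|g_k\|$. Hence $\ip{g_k}{\nabla V(w_k)}\ge m\|g_k\|$.

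On $w_0+N$ the map $P_\cM$ is constant, so $\nabla V$ is $\Delta/(2h)$-Lipschitz there. For $\eta\le\eta_0$,
\[
 V(w_{k+1})\le V(w_k)-\eta m\|g_k\|+\frac{\Delta}{4h}\eta^2\|g_k\|^2\le V(w_k)-\tfrac12m\,\eta\|g_k\| .
\]
By induction this holds for all $k<T$. Summing and using the bounds on $V$ gives $m\cL\le\|\xi(w_0)\|^2+\rho^2$. As before, $\cL\ge\eta c_\perp T$. \qed

\subsection{Proofs of Corollaries~\ref{cor:loss} and~\ref{cor:sep}}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
There is a path in $U$ from $w_0$ to $q_T$ of length at most $\cL+\rho$. Under the conditions of Theorem~\ref{thm:worst}, take the polygon $w_0,\dots,w_T,q_T$. Under the other hypothesis, take the segment $[w_0,q_T]$. The projection of the path onto $\cM$ has length at most $L_P(\cL+\rho)$, so $f$ changes by at most $\epsilon L_P(\cL+\rho)$ along it. The basin condition at $w_0$ and at $q_T$ adds $2\epsilon_{\rm flat}$.
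\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
For every translate of the grid, $\|\xi(q_0)\|\le R+\rho\le2\rho$. So the hypotheses of Theorem~\ref{thm:main} hold with $S=N$, $\tau=\kappa_\cM=0$ and $D=2\rho$. None of these parameters depends on the translate. The event of Lemma~\ref{lem:round} then depends only on the residual $w_0-q_0$, which is uniform on the centered cube when the grid is random. This event thus has probability at least $1-\delta$, and conclusions (a) and (b) of Theorem~\ref{thm:main} hold on it. The last assertion is Proposition~\ref{prop:ptq} with $s=\frac32R$.
\end{proof}

\end{document}
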